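# A HIDDEN DISCREPANCY PRINCIPLE IN A SELF-ADAPTIVE INERTIAL SPLITTING ALGORITHM WITH BOUNDED NOISE AND POLYHEDRAL REGULARIZERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limit of the inertial self-adaptive viscosity Tseng algorithm when every evaluation of the single-valued operator carries a fresh error. The problem is $0\in(A+B)x$ in $\mathbb R^N$, $N\ge2$, where $A$ is monotone and Lipschitz, $B$ is the subdifferential of the support function of a polytope, and solutions exist and are nonzero. The errors are centered, with densities bounded above and below on their support, a ball of radius $\sigma$. The contraction is $f(x)=\rho x$, and the viscosity weights are $\alpha_n=(n+1)^{-a}$ with $0<a<(N+1)/(N+2)$. The other weights are proportional to $1-\alpha_n$, and the inertial tolerance is $O(\alpha_n^2)$. For almost every $\sigma$, and for every $\sigma$ in the case of the Lasso, the iterates converge almost surely to the unique solution of $0\in(A+B+(1+2/\mu)\sigma\,\partial\|\cdot\|)x$, where $\mu$ is the constant in the step size rule. When this limit is nonzero, it is the Tikhonov regularized solution selected by a discrepancy principle, although the algorithm is not told $\sigma$. If moreover $a\ge2/(N+2)$, we find the exact exponent of convergence.

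**Keywords.** Tseng's splitting algorithm; Self-adaptive step size; Viscosity method; Discrepancy principle; Compressed sensing.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space, let $A:H\to H$ be monotone and Lipschitz continuous, and let $B:H\to2^H$ be maximal monotone. We are concerned with the inclusion
$$0\in(A+B)x,\tag{1.1}$$
and we write $\Omega$ for its set of solutions. The Lasso of compressed sensing is a standard example. Tseng [19] solved (1.1) by adding a second forward step to the forward-backward method. Gibali and Thong [7] gave strongly convergent variants whose step size is computed from the two values of $A$ already at hand; see also [6]. Luo [13] added inertia and obtained Algorithm 1, in which $f$ is a contraction and $\alpha_n+\beta_n+\gamma_n=1$.

**Algorithm 1**

**Initialization:** Choose $\theta,\mu\in(0,1)$, $\lambda_1>0$ and $x_0,x_1\in H$.

**Step 1.** Choose $\theta_n\in[0,\theta]$ with $\theta_n\|x_n-x_{n-1}\|\le\delta_n$, and put $w_n=x_n+\theta_n(x_n-x_{n-1})$.

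**Step 2.** Compute $y_n=(I+\lambda_nB)^{-1}(w_n-\lambda_nAw_n)$. Stop if $y_n=w_n$.

**Step 3.** Compute $z_n=y_n-\lambda_n(Ay_n-Aw_n)$ and
$$x_{n+1}=\alpha_nf(x_n)+\beta_nw_n+\gamma_nz_n,\qquad \lambda_{n+1}=\min\Big\{\lambda_n,\frac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|}\Big\}.$$

Luo's strong convergence theorem takes the values of $A$ to be exact. However, the step size rule divides by the difference of two nearly equal values, and it never lets the step size recover. This suggests a question: *what does Algorithm 1 compute when each value of $A$ carries a fresh error of fixed size?*

Stochastic methods for (1.1) usually avoid this situation. They reduce the variance by growing samples [4, 10], or they prescribe the step sizes and regularization weights in advance [11, 12, 16]. Berahas, Cao and Scheinberg [3] relax a line search by a known noise bound and prove convergence to a neighborhood. Orvieto, Lacoste-Julien and Loizou [17] show that adaptive steps can cause a bias through their correlation with the current sample. That mechanism is absent here, because $\lambda_n$ is fixed before the errors of step $n$ are drawn. We know of no earlier result that identifies the limit of Algorithm 1, or of the methods in [6, 7], under persistent noise.

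In this paper we show that the viscosity term and the step size rule together form a feedback loop. For $f(x)=\rho x$, the viscosity term acts as a Tikhonov term with parameter
$$\varepsilon_n=\frac{(1-\rho)\alpha_n}{\gamma_n\lambda_n}.\tag{1.2}$$
With exact values, $\varepsilon_n\to0$. With errors of norm at most $\sigma$, the rule mistakes noise for curvature once the residual is small, and it cuts $\lambda_n$. This raises $\varepsilon_n$, which in turn raises the residual.

We prove that this loop settles for the finite-dimensional polyhedral problems, weights and errors of Assumptions 3.1–3.3. For almost every $\sigma$, the iterates converge almost surely to the unique solution $x_*$ of
$$0\in Ax+Bx+r_*\,\partial\|\cdot\|(x),\qquad r_*=\Big(1+\frac2\mu\Big)\sigma.\tag{1.3}$$
No symmetry, differentiability or strict complementarity is assumed. If $x_*\neq0$, then $x_*$ is the Tikhonov regularized solution whose residual is exactly $r_*$. This is Morozov's discrepancy principle [15], in the form used for monotone operators [1]. Harrach, Jahn and Potthast [8] apply that principle with a noise level estimated from repeated measurements. Algorithm 1 contains no such estimate and no discrepancy test.

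Viewing an anchor as a Tikhonov term and comparing iterates with the Tikhonov path are known ideas [5, 12]. We also use Foster's drift argument [14]. The new part is the analysis of the random cuts of the step size.

Section 2 collects the tools, and Section 3 proves the convergence theorem. Section 4 contains two examples, one of them in compressed sensing, and Section 5 concludes.

## 2. PRELIMINARIES

From now on $H=\mathbb R^N$. We write $\Pi_Z$ for the projection onto a closed convex set $Z$, $N_Z$ for its normal cone, and $K^\circ$ for the polar of a cone $K$. The residual
$$\operatorname{res}(x)=\operatorname{dist}(0,(A+B)x)$$
is lower semicontinuous, since the graph of $A+B$ is closed.

Suppose that $\Omega\ne\emptyset$, and let $p$ be its element of least norm. For $\varepsilon>0$, let $u(\varepsilon)$ be the unique solution of $0\in(A+B)u+\varepsilon u$. Put $u(0)=p$ and $r(\varepsilon)=\varepsilon\|u(\varepsilon)\|$.

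**Lemma 2.1.** [2, Chapter 23] *The path $u$ is continuous on $[0,\infty)$, and $\|u(\varepsilon)\|\le\|p\|$. The function $r$ is nondecreasing and tends to $\operatorname{res}(0)$ as $\varepsilon\to\infty$.*

Monotonicity gives $\langle\varepsilon u(\varepsilon)-\varepsilon'u(\varepsilon'),u(\varepsilon)-u(\varepsilon')\rangle\le0$. Hence
$$\|u(\varepsilon)-u(\varepsilon')\|\le\|p\|\,|\varepsilon'/\varepsilon-1|\qquad(\varepsilon,\varepsilon'>0).\tag{2.1}$$

**Lemma 2.2.** [18] *Let $G(x)=\max_{v\in P}\langle v,x\rangle$, where $P$ is a polytope.*

(1) *The set $\partial G(x)$ is the face of $P$ on which the maximum is attained, and $\partial G(y)\subset\partial G(x)$ for $y$ near $x$.*

(2) *Let $Z$ be a polytope containing $0$, and let $K=N_Z(0)$. Then $N_Z(\zeta)\subset K$ for $\zeta\in Z$ near $0$. There is $c_Z>0$ such that $Z$ contains every vector of $K^\circ$ of norm at most $c_Z$.*

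(3) *For such a cone $K$ and $\pi=\Pi_{K^\circ}\omega$, one has $\omega-\pi\in K$, $\langle\omega,\pi\rangle=\|\pi\|^2$ and $\|\pi\|=\operatorname{dist}(\omega,K)$.*

The next statement follows from Hoeffding's lemma [9] and Markov's inequality.

**Lemma 2.3.** *Let $M_i,\dots,M_j$ be martingale differences with predictable bounds $|M_k|\le D_k$. Let $t>0$ be known at the initial time, and let $s>0$. With probability at least $1-e^{-s}$,*
$$\sum M_k\le\frac t2\sum D_k^2+\frac st.$$

**Lemma 2.4.** *Let $h\in(0,1]$, and let $D,S,U_n,\dots,U_j\ge0$ satisfy*
$$U_{i'}+\frac h4\sum_{k=i}^{i'-1}U_k\le U_i+(i'-i)D+S\qquad(n\le i\le i'\le j).$$
*Then $U_j\le3^{1-h(j-n)/9}U_n+3(S+9D/h)$.*

*Proof.* Put $b=\lceil8/h\rceil\le9/h$ and $S'=S+bD$. Then $U_{i'}\le U_k+S'$ whenever $0\le i'-k\le b$. For $i'=i+b$, it follows that $U_{i'}+2(U_{i'}-S')\le U_i+S'$, that is, $U_{i'}\le U_i/3+S'$. Iterate over blocks of length $b$, and use the first bound on the last, incomplete block. □

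## 3. MAIN RESULTS

We work under the following assumptions.

**Assumption 3.1.** $N\ge2$, the operator $A$ is monotone and $L$-Lipschitz, and $B=\partial G$, where $G$ is the support function of a polytope $P$. Moreover, $\Omega\ne\emptyset$ and $0\notin\Omega$.

This includes $B=0$, the $\ell_1$ norm and anisotropic total variation.

**Assumption 3.2.** $f(x)=\rho x$ with $\rho\in[0,1)$, and
$$\alpha_n=(n+1)^{-a},\qquad\gamma_n=\gamma(1-\alpha_n),\qquad\beta_n=(1-\gamma)(1-\alpha_n),\qquad\delta_n=O(\alpha_n^2),$$
where $0<a<(N+1)/(N+2)$ and $\gamma\in(0,1]$.

**Assumption 3.3.** The errors $\xi_1,\xi_1',\xi_2,\xi_2',\dots$ are drawn in this order. Given everything that precedes it, each error has mean zero and a density. This density vanishes outside $\{\|\xi\|\le\sigma\}$ and lies between two fixed positive constants on that ball.

Let $\mathcal F_n$ denote the history before $\xi_n$ is drawn. It includes $\theta_n$.

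**Algorithm 2**

**Initialization and Step 1.** As in Algorithm 1.

**Step 2.** Observe $\hat A_n=Aw_n+\xi_n$ and compute $y_n=(I+\lambda_nB)^{-1}(w_n-\lambda_n\hat A_n)$. Stop if $y_n=w_n$.

**Step 3.** Observe $\hat A_n'=Ay_n+\xi_n'$. Compute $z_n=y_n-\lambda_n(\hat A_n'-\hat A_n)$ and
$$x_{n+1}=\alpha_nf(x_n)+\beta_nw_n+\gamma_nz_n,\qquad\lambda_{n+1}=\min\Big\{\lambda_n,\frac{\mu\|w_n-y_n\|}{\|\hat A_n-\hat A_n'\|}\Big\}.$$
A zero denominator leaves the step size unchanged.

**Definition 3.1.** The noise level $\sigma$ is *regular* if one of the following holds.

(R1) $r(\varepsilon)<r_*$ for all $\varepsilon\ge0$.

(R2) There are $\varepsilon_*>0$ and $c_*>0$ such that $r(\varepsilon_*)=r_*$ and $|r(\varepsilon)-r_*|\ge c_*|\varepsilon-\varepsilon_*|$ near $\varepsilon_*$.

**Lemma 3.1.** *Suppose that Assumption 3.1 holds. Then $\operatorname{res}(u(\varepsilon))=r(\varepsilon)$ for all $\varepsilon\geq0$, and almost every $\sigma>0$ is regular. For regular $\sigma$, problem (1.3) has a unique solution $x_*$. Under (R1), $x_*=0$. Under (R2), $x_*=u(\varepsilon_*)$ and $\operatorname{res}(0)>r_*$.*

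*Proof.* Let $u=u(\varepsilon)$, which is nonzero because $0\notin\Omega$. All $v\in Bu$ satisfy $\langle v,u\rangle=G(u)$. Thus all elements of $(A+B)u$ have the same component along $u$, and $-\varepsilon u$ is the shortest of them.

The function $r$ is continuous, and it is locally Lipschitz on $(0,\infty)$ by (2.1). So it maps the set where $r'$ vanishes or does not exist to a null set. Every other value in $(0,\operatorname{res}(0))$ satisfies (R2), and every value above $\operatorname{res}(0)$ satisfies (R1).

The nonzero solutions of (1.3) are the points $u(\varepsilon)$ with $r(\varepsilon)=r_*$. The origin is a solution exactly when $\operatorname{res}(0)\le r_*$. The remaining claims follow from Lemma 2.1. □

**Remark 3.1.** The algorithm stops only if $-\xi_n\in(A+B)w_n$. This set has empty interior when $w_n\ne0$. So, almost surely, a stop can occur only at $w_n=0$, and only if $\operatorname{res}(0)\le\sigma$. In that case the output is $x_*=0$. We apply all probabilistic estimates up to the stopping time, and argue on the event that the algorithm does not stop.

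Below, $c$ and $C$ denote positive deterministic constants, which may change from line to line. The threshold in "for all large $n$" may be random. Put $h_n=(1-\rho)\alpha_n$, and define $\varepsilon_n$ by (1.2). There is $v_n\in By_n\subset P$ such that
$$F_n:=\frac{w_n-y_n}{\lambda_n}=Aw_n+v_n+\xi_n,\qquad E_n:=\frac{z_n-y_n}{\lambda_n}=Aw_n-Ay_n+\xi_n-\xi_n'.$$
With this notation,
$$\lambda_{n+1}=\lambda_n\min\Big\{1,\frac{\mu\|F_n\|}{\|E_n\|}\Big\},\qquad\|E_n-(\xi_n-\xi_n')\|\le\lambda_nL\|F_n\|,\tag{3.1}$$
$$x_{n+1}=x_n-\gamma_n\lambda_n(\varepsilon_nx_n+Ay_n+v_n+\xi_n')+(1-\alpha_n)(w_n-x_n),\tag{3.2}$$
$$\log\frac{\varepsilon_{n+1}}{\varepsilon_n}=\log\frac{\lambda_n}{\lambda_{n+1}}-\chi_n,\qquad0<\chi_n\le\frac Cn.\tag{3.3}$$
Call $n$ a *cut* if $\lambda_{n+1}<\lambda_n$. By (3.1), a cut with $\lambda_nL\le\mu/2$ satisfies
$$\|F_n\|\le\frac{2\sigma}\mu+C\lambda_n,\qquad\operatorname{res}(y_n)\le r_*+C\lambda_n.\tag{3.4}$$
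Also, (3.2) gives
$$\|x_{n+1}\|\le(1-h_n)\|x_n\|+\frac{Ch_n}{\varepsilon_n}(1+\|x_n\|)+\delta_n.$$
Since $\sum h_n=\infty$ and $\delta_n=o(h_n)$, we see that
$$\varepsilon_n\to\infty\quad\text{implies}\quad x_n\to0.\tag{3.5}$$

Assumptions 3.1–3.3 are in force in the next three lemmas. The first shows that the iterates follow the Tikhonov path while $\varepsilon_n$ changes little.

**Lemma 3.2.** *Almost surely, the following holds for all large $n$ and all $n\le i\le j\le2n$. Put*
$$U_k=\|x_k-u(\varepsilon_n)\|^2,\qquad Q_k=\|F_k\|^2-\|E_k-\varepsilon_nu(\varepsilon_n)\|^2,\qquad\Delta=\max_{n\le k\le j}|\varepsilon_n/\varepsilon_k-1|.$$
*Then*
$$U_j+\sum_{k=i}^{j-1}\Big(\frac{h_{2n}}4U_k+\gamma_k\lambda_k^2Q_k\Big)\le U_i+C(j-i)\alpha_n(\Delta^2+\alpha_n^2+\lambda_n^2)+\frac{C\lambda_n^2\log n}{\alpha_n}.\tag{3.6}$$
*If $j\ge n+W_n$, where $W_n=\lceil n^a\log^2n\rceil$, then*
$$\|x_j-u(\varepsilon_n)\|\le C\Big(\Delta+\alpha_n+\lambda_n\sqrt{\frac{\log n}{\alpha_n}}\Big).\tag{3.7}$$

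*Proof.* Let $\bar g\in(A+B)\bar x$. Note that $F_k-E_k-\xi_k'\in(A+B)y_k$. Expanding the squares around $y_k$ and using monotonicity, as in [19], gives
$$\|z_k+\lambda_k\bar g-\bar x\|^2\le\|w_k-\bar x\|^2-\lambda_k^2\big(\|F_k\|^2-\|E_k+\bar g\|^2\big)-2\lambda_k\langle\xi_k',y_k-\bar x\rangle.\tag{3.8}$$
For all but finitely many $k$, either $\lambda_kL\le\sqrt\mu$ or $\lambda_{k+1}\ge\sqrt\mu\,\lambda_k$. In both cases (3.1) yields
$$\|E_k\|\le\sqrt\mu\,\|F_k\|+2\sigma.\tag{3.9}$$
Take $(\bar x,\bar g)=(p,0)$ in (3.8), and use $\|y_k-p\|\le\|w_k-p\|+\lambda_k\|F_k\|$. This gives $\|z_k-p\|\le\|w_k-p\|+C$ for large $k$. Hence $\|x_k\|=O(k)$.

Now take $\bar x=u(\varepsilon_n)$ and $\bar g=-\varepsilon_n\bar x$. Both are bounded, by Lemma 2.1. We have
$$x_{k+1}-\bar x=\alpha_k\Big[\rho(x_k-\bar x)+(1-\rho)\Big(\frac{\varepsilon_n}{\varepsilon_k}-1\Big)\bar x\Big]+\beta_k(w_k-\bar x)+\gamma_k(z_k+\lambda_k\bar g-\bar x).$$
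Use convexity of the squared norm, (3.8), and the bound $\|w_k-\bar x\|^2\le(1+h_k/2)U_k+3\delta_k^2/h_k$. We obtain
$$U_{k+1}\le(1-h_k/2)U_k+C\alpha_n(\Delta^2+\alpha_n^2)-\gamma_k\lambda_k^2Q_k+M_k,\tag{3.10}$$
where $M_k=-2\gamma_k\lambda_k\langle\xi_k',y_k-\bar x\rangle$.

The point $y_k$ is known before $\xi_k'$ is drawn, so the $M_k$, $k\geq n$, are martingale differences. Since $\|F_k\|\le L\|w_k-\bar x\|+C$, we have
$$M_k^2\le C_1\lambda_n^2(U_k+\lambda_n^2+\alpha_n^4).$$
Apply Lemma 2.3 with $t=h_{2n}/(2C_1\lambda_n^2)$ and $s=4\log n$. The failure probabilities are summable over $n,i,j$. So, almost surely, for all large $n$,
$$\sum_{k=i}^{j-1}M_k\le\frac{h_{2n}}4\sum_{k=i}^{j-1}(U_k+\lambda_n^2+\alpha_n^4)+\frac{C\lambda_n^2\log n}{\alpha_n}.$$
Summing (3.10) proves (3.6). Finally, $Q_k\ge-C$ by (3.9), $U_n=O(n^2)$, and $h_{2n}W_n\ge c\log^2n$. Lemma 2.4 now gives (3.7). □

We next describe the algorithm near a point of the path. For a fixed $\bar\varepsilon\ge0$, put
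$$\bar x=u(\bar\varepsilon),\qquad\nu=\frac{\bar x}{\|\bar x\|},\qquad\bar v=-A\bar x-\bar\varepsilon\bar x,\qquad\psi(x)=-\langle Ax+\bar v,\nu\rangle,$$
$$Z=\partial G(\bar x)-\bar v,\qquad K=N_Z(0),\qquad d=N-\dim K,\qquad q=N+2+\frac d2.\tag{3.11}$$
The polytope $Z$ contains $0$ and is orthogonal to $\nu$. Hence $K$ contains the line $\mathbb R\nu$. A superscript $\perp$ denotes the component orthogonal to $\nu$.

Suppose that $x_k$ is near $\bar x$ and that $\lambda_k,\delta_k$ are small. By Lemma 2.2(1), the vector $\zeta_k=v_k-\bar v$ lies in $Z$, and $y_k\in N_Z(\zeta_k)$. Moreover,
$$\langle F_k,\nu\rangle=\langle\xi_k,\nu\rangle-\psi(w_k),\qquad F_k^\perp=\zeta_k+\xi_k^\perp+(Aw_k-A\bar x)^\perp.\tag{3.12}$$
In the same way, for $\varepsilon$ near $\bar\varepsilon$ we have $\psi(u(\varepsilon))=\varepsilon\langle u(\varepsilon),\nu\rangle$. Therefore
$$r(\varepsilon)-C\|u(\varepsilon)-\bar x\|^2\le\psi(u(\varepsilon))\le r(\varepsilon).\tag{3.13}$$
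We will use the fact that a cap of small height $t$ in the noise ball has volume comparable to $t^{(N+1)/2}$.

The next lemma shows that cuts are small and rare near the point with residual $r_*$.

**Lemma 3.3.** *Suppose that $r(\bar\varepsilon)=r_*$. For $k\ge2$, let $J_k(\eta)$ be the event that $k$ is a cut and that $\|x_k-\bar x\|$, $\lambda_k$ and $\delta_k/\lambda_k$ are at most $\eta$. For all small $\eta>0$, one has $\lambda_k/\lambda_{k+1}\le1+C\eta$ on $J_k(\eta)$, and*
$$\mathbb P(J_k(\eta)\mid\mathcal F_{k-1})\le C\eta^{q-1}.$$

*Proof.* On $J_k(\eta)$ we have $\psi(w_k)=\sigma+2\sigma/\mu+O(\eta)$. By (3.1) and (3.12),
$$\frac{2\sigma}\mu+\big(\sigma-\langle\xi_k,\nu\rangle\big)-C\eta\le|\langle F_k,\nu\rangle|\le\|F_k\|<\frac{\|E_k\|}\mu\le\frac{\|\xi_k-\xi_k'\|}\mu+C\eta\le\frac{2\sigma}\mu+C\eta.$$
All members of this chain agree up to $O(\eta)$. This proves the bound on $\lambda_k/\lambda_{k+1}$, and it gives
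$$\langle\xi_k,\nu\rangle\ge\sigma-C\eta,\qquad-\langle\xi_k',\xi_k\rangle\ge\sigma^2-C\eta,\qquad\|F_k^\perp\|\le C\sqrt\eta.$$
The first two conditions place $\xi_k$, and then $\xi_k'$, in caps of height $O(\eta)$. Given $\mathcal F_k$, they have probability at most $C\eta^{N+1}$.

The first and third conditions, together with (3.12), give $\|\zeta_k\|\le C\sqrt\eta$. Hence $y_k\in K$ by Lemma 2.2(2). Since $w_k=y_k+\lambda_kF_k$,
$$\operatorname{dist}(x_k,K)\le\delta_k+\lambda_k\|F_k^\perp\|\le C\lambda_{k-1}\sqrt\eta.$$
Given $\mathcal F_{k-1}$ and $\xi_{k-1}$, the point $x_k$ is a fixed vector minus $\gamma_{k-1}\lambda_{k-1}\xi_{k-1}'$. The cone $K$ lies in a subspace of codimension $d$. So the $\mathcal F_k$-measurable event $\operatorname{dist}(x_k,K)\le C\lambda_{k-1}\sqrt\eta$ has conditional probability at most $C\eta^{d/2}$. Multiplying the two bounds completes the proof. □

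Conversely, a residual below $r_*$ forces a cut, and the exponent is the same.

**Lemma 3.4.** *For each $\bar\varepsilon\ge0$ there are $c_0,C>0$ with the following property. Let $0<\eta\le c_0$ and $n,\ell\ge1$. Given $\mathcal F_n$, the probability that*
$$\|x_k-\bar x\|+|\varepsilon_k-\bar\varepsilon|+\frac{\delta_k}{\lambda_k}\le c_0\sqrt\eta,\qquad(1-c_0\eta)\lambda_n\le\lambda_k\le c_0\eta,\qquad\psi(w_k)\le r_*-\eta\tag{3.14}$$
*holds for all $n\le k\le n+\ell$ is at most $2^{1-\ell/b}$, where $b=C(\lambda_n^{-1}+\eta^{1-q})$.*

*Proof.* We take $c_0\le1/2$ sufficiently small. Constants written $C'$ do not depend on $c_0$. Let $T$ be the first $k\ge n$ at which (3.14) fails.

For $n\le k<T$ we have $\lambda_n/2\le\lambda_k\le\lambda_n$. Put $\omega_k=x_k/\lambda_k$ and $Y_k=\operatorname{dist}(\omega_k,K)$. Since $y_k\in N_Z(\zeta_k)$, we have $\zeta_k=\Pi_Z(\zeta_k+y_k/\lambda_k)$. The map $\Pi_Z$ is unchanged by adding multiples of $\nu$ to its argument. Using also (3.2), we get
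$$\zeta_k=\Pi_Z(\omega_k-\xi_k+e_k'),\qquad\frac{x_{k+1}}{\lambda_k}=\omega_k-\gamma_k(\zeta_k+e_k+\xi_k').\tag{3.15}$$
Here $\|e_k\|+\|e_k'\|\le C'c_0\sqrt\eta$, and both vectors are known before $\xi_k'$ is drawn.

*Drift towards $K$.* Suppose that $Y_k>0$, and put $\pi=\Pi_{K^\circ}\omega_k$. Test the projection in (3.15) against the point $c_Z\pi/Y_k\in Z$. Lemma 2.2 gives
$$\langle\pi,\zeta_k\rangle\ge\langle\omega_k,\zeta_k\rangle\ge c_ZY_k-C'.$$
For every vector $V$,
$$\operatorname{dist}(\omega_k-V,K)\le\|\pi-V\|\le Y_k-\frac{\langle\pi,V\rangle}{Y_k}+\frac{\|V\|^2}{2Y_k}.$$
Apply this to (3.15), using that $\xi_k'$ is centered and that $\|e_k\|\le c_Z/2$. The increments of $x_k$ are $O(\lambda_n)$. Thus there are constants $R,c,C$ such that, for all $n\leq k<T$,
$$\mathbb E[\operatorname{dist}(x_{k+1},K)\mid\mathcal F_k]\le\operatorname{dist}(x_k,K)-c\lambda_n+C\lambda_n\mathbf 1_{\{Y_k\le R\}}.\tag{3.16}$$

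*Reaching $K$.* Put $\omega'=\omega_k-\gamma_k(\zeta_k+e_k)$ and $\pi'=\Pi_{K^\circ}\omega'$. The map $I-\gamma_k\Pi_Z$ is nonexpansive and fixes $K$ pointwise. So on the event $\|\xi_k\|\le\sigma/16$, whose probability is bounded below, we have $\|\pi'\|\le Y_k+\gamma_k\sigma/8$. There are two cases.

(a) Suppose that $\|\pi'\|\ge\gamma_k\sigma/2$. With probability bounded below, $\xi_k'$ lies within $\sigma/8$ of $\sigma\pi'/(2\|\pi'\|)$. Then
$$\operatorname{dist}(x_{k+1},K)\le\operatorname{dist}(x_k,K)-\gamma_k\lambda_k\sigma/4.$$

(b) Suppose that $\|\pi'\|<\gamma_k\sigma/2$. Consider the $c_0\sqrt\eta$-neighborhood of the set $\pi'/\gamma_k-\{y\in K:\|y\|\le\sigma/4\}$. It lies in the noise ball and has volume at least $c\eta^{d/2}$. If $\xi_k'$ belongs to it, then $\operatorname{dist}(x_{k+1},K)\le c_0\lambda_k\sqrt\eta$.

Starting from $Y_k\le R$, the decrease in (a) can occur only a bounded number of times in succession. Hence, with probability at least $c\eta^{d/2}$, within a bounded number of steps we reach either $T$ or an index $i<T$ with $Y_i\le2c_0\sqrt\eta$.

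*Producing a cut.* At such an index $i$, with probability at least $c\eta^{N+1}$,
$$\langle\xi_i,\nu\rangle\ge\sigma-c_0^2\eta,\qquad\langle\xi_i',\nu\rangle\le-\sigma+c_0^2\eta.$$
Then $\|\xi_i^\perp\|\le C'c_0\sqrt\eta$. Since $\|\Pi_Z\omega\|\le\operatorname{dist}(\omega,K)$ for all $\omega$, formulas (3.15) and (3.12) give $\|F_i^\perp\|\le C'c_0\sqrt\eta$.

Moreover, $-C'c_0\le\psi(w_i)\le r_*-\eta$, so $|\langle F_i,\nu\rangle|\le2\sigma/\mu-\eta/2$. For small $c_0$, it follows that
$$\|F_i\|\le\frac{2\sigma}\mu-\frac\eta4,\qquad\|E_i\|\ge2\sigma-C'c_0\eta.$$
Thus $\lambda_{i+1}<(1-c_0\eta)\lambda_i$, and $T=i+1$.

*Counting.* We have found a constant $j_0$ such that
$$\mathbb P(T\le k+j_0\mid\mathcal F_k)\ge c\eta^{q-1}\quad\text{on }\{k<T,\ Y_k\le R\}.$$
At most $j_0$ indices $k$ satisfy $k<T\le k+j_0$. So, from any starting time, the expected number of indices $k<T$ with $Y_k\le R$ is at most $C\eta^{1-q}$.

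Sum (3.16), and use $\operatorname{dist}(x_k,K)\le\|x_k-\bar x\|\le1$. This gives
$$\mathbb E[T-k\mid\mathcal F_k]\le C(\lambda_n^{-1}+\eta^{1-q})\quad\text{on }\{k<T\}.$$
Markov's inequality, applied to successive blocks of at least twice this length, completes the proof. □

**Theorem 3.1.** *Suppose that Assumptions 3.1–3.3 hold and that $\sigma$ is regular. Then, almost surely, Algorithm 2 stops at, or converges to, the unique solution $x_*$ of (1.3). If $x_*\ne0$, let $q$ be given by (3.11) with $\bar\varepsilon=\varepsilon_*$. Then the following statements hold almost surely.*

(1) *The algorithm does not stop, $\operatorname{res}(x_*)=(1+2/\mu)\sigma$, and*
$$\|x_n-x_*\|+|\varepsilon_n-\varepsilon_*|=O(n^{-\vartheta})\qquad\text{for every }\vartheta<\min\{a/2,\,1/q\}.$$

(2) *If $a\ge2/q$, then this exponent is exact:*
$$\limsup_{n\to\infty}\frac{\log\|x_n-x_*\|}{\log n}=-\frac1q.$$

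*Proof.* Under (R1), fix $0<\vartheta<\min\{a/2,1-a\}$. Under (R2), it suffices to treat
$$\frac a{q-1}<\vartheta<\min\Big\{\frac a2,\frac1q\Big\}.$$
This interval is nonempty, since $q\ge4$ and $a<1-1/q$. Its elements also satisfy $\vartheta<1-a$. Put $\eta_n=n^{-\vartheta}$ and $\ell_n=\lfloor n\eta_n/\log n\rfloor$. Then
$$W_n/n=o(\eta_n),\qquad\sqrt{\alpha_n\log n}=o(\eta_n),\qquad\ell_n\ge n^cW_n\ \text{ for large }n.\tag{3.17}$$

Call $m$ a *record* if $\varepsilon_m/m\le\varepsilon_k/k$ for all $k\le m$. By (3.3), at a record,
$$|\varepsilon_k/\varepsilon_m-1|+|\lambda_k/\lambda_m-1|\le C\frac{m-k}m\qquad(m/2\le k\le m).\tag{3.18}$$
We argue in six steps, discarding countably many null events on the way.

**Step 1.** *All large records satisfy $\lambda_m^2\le\alpha_m\eta_m$.*

By Lemma 2.3 and the Borel–Cantelli lemma,
$$\sum_{k=m-\ell_m}^{m-1}\|\xi_k-\xi_k'\|^2\ge c\ell_m\quad\text{for all large }m.$$
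Suppose that $\lambda_m^2>\alpha_m\eta_m$ along an infinite sequence of records. Put $n=m-2\ell_m$. Then $\varepsilon_n\le C\sqrt{\alpha_m/\eta_m}\to0$, and (3.18) gives $\Delta=O(\eta_m/\log m)$ on $[n,m]$.

By (3.18) and (3.1), for $n\le k<m$ we have $\|E_k\|\le\sqrt\mu\,\|F_k\|$ and $\|\xi_k-\xi_k'\|\le C\|F_k\|$. Hence
$$Q_k\ge c\|\xi_k-\xi_k'\|^2-C\varepsilon_n^2.$$
Apply (3.6) with $i=m-\ell_m$ and $j=m$. Bound $U_i$ by (3.7), and divide by $\lambda_m^2\ell_m$. We obtain
$$c\le C\Big(\varepsilon_n^2+\alpha_m+\frac{\alpha_m(\Delta^2+\alpha_m^2)}{\lambda_m^2}+\frac{\log m}{\alpha_m\ell_m}\Big).$$
The right side tends to zero, which is a contradiction.

**Step 2.** *There is no infinite sequence of records with $\varepsilon_m\to\varepsilon'\in[0,\infty)$ and $r(\varepsilon')<r_*$.*

For each $\bar\varepsilon$ with $r(\bar\varepsilon)<r_*$, fix $\eta\in(0,c_0]$ such that $r(\bar\varepsilon)<r_*-\eta$. Define
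$$V(\bar\varepsilon)=\{\varepsilon\ge0:\ \|u(\varepsilon)-\bar x\|+|\varepsilon-\bar\varepsilon|<c_0\sqrt\eta,\ \ \psi(u(\varepsilon))<r_*-\eta\}.$$
This is a relatively open neighborhood of $\bar\varepsilon$. Countably many of these sets cover $\{r<r_*\}$. For each of them, consider the event
$$\lambda_{m-\ell_m}\ge\frac{\alpha_m}{\log m}\quad\text{and (3.14), with }n=m-\ell_m,\text{ holds on }[m-\ell_m,m].\tag{3.19}$$
By Lemma 3.4 and (3.17), its probability is at most $2^{1-m^c}$ for large $m$. So it occurs for only finitely many $m$.

Suppose that a sequence as in the claim exists. By Step 1, (3.7) and (3.18), uniformly for $m-\ell_m\le k\le m$,
$$x_k\to u(\varepsilon'),\qquad\varepsilon_k\to\varepsilon',\qquad\lambda_k\to0,\qquad\lambda_k/\lambda_m\to1.$$
Since $\varepsilon_k$ is bounded on these intervals, so is $\alpha_k/\lambda_k$. In particular, $\delta_k/\lambda_k\to0$. Therefore (3.19) holds infinitely often for a set of the cover containing $\varepsilon'$. This contradiction proves the claim.

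This step settles case (R1). Indeed, suppose that $\varepsilon_n$ is bounded along a subsequence. For each such $n$, let $m$ minimize $\varepsilon_k/k$ on $[1,n]$. Then $m$ is a record, $\varepsilon_m\le\varepsilon_n$, and $m\to\infty$ because $\varepsilon_n/n\to0$. This contradicts the claim. Hence $\varepsilon_n\to\infty$, and $x_n\to0$ by (3.5).

From now on we assume (R2) and take $\bar\varepsilon=\varepsilon_*$.

**Step 3.** *For all large $n$, one has $\varepsilon_n\ge\varepsilon_*-\eta_n$.*

Consider (3.19) for every integer power $\eta$ of $2$ in $[c_*\eta_m/4,c_0]$. There are $O(\log m)$ such values. Since $\vartheta q<1$, we have $\ell_m\eta^{q-1}\ge m^c$. By Lemma 3.4, none of these events occurs for large $m$.

Suppose that $t_m:=\varepsilon_*-\varepsilon_m>\eta_m$ along an infinite sequence of records. Step 2 shows that $t_m\to0$. In particular, $\lambda_m$ is comparable to $\alpha_m$. By (2.1), (3.7), (3.17) and (3.18),
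$$\|x_k-u(\varepsilon_m)\|+|\varepsilon_k-\varepsilon_m|+|\lambda_k/\lambda_m-1|=o(\eta_m)\qquad(m-\ell_m\le k\le m).$$
By (3.13) and (R2), we get $\psi(w_k)\le r_*-c_*t_m/2$. Moreover,
$$\|x_k-x_*\|+|\varepsilon_k-\varepsilon_*|=O(t_m)=o(\sqrt{t_m}),\qquad\lambda_k+\delta_k/\lambda_k=o(\eta_m).$$
So (3.19) holds for a power of $2$ in $[c_*t_m/4,c_*t_m/2]$. This is a contradiction, and the claim is proved for records.

If it failed for infinitely many $n$, take $m$ minimizing $\varepsilon_k/k$ on $[1,n]$, as before. Then $m\to\infty$, and
$$\frac{\varepsilon_m}m\le\frac{\varepsilon_n}n<\frac{\varepsilon_*-\eta_n}n\le\frac{\varepsilon_*-\eta_m}m,$$
because $(\varepsilon_*-\eta_k)/k$ is eventually decreasing. Thus the claim would fail for infinitely many records.

It follows that $\lambda_n=O(\alpha_n)$. In particular, there are infinitely many cuts.

**Step 4.** Call a cut $j$ *quiet* if $\lambda_{j-2W_j}\le(1+C_2W_j/j)\lambda_j$. By (3.18), we can fix $C_2$ so that the first cut at or after any large record is quiet. *There are infinitely many quiet cuts, and all large ones satisfy $\varepsilon_j\le\varepsilon_*+\eta_j$.*

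If there were only finitely many records, then $\varepsilon_n/n$ would be bounded away from zero. Hence $x_n\to0$ by (3.5). Taking limits in (3.4) along the cuts would give $\operatorname{res}(0)\le r_*$, contrary to Lemma 3.1. So there are infinitely many records, and hence infinitely many quiet cuts.

At a quiet cut $j$, apply (3.7) with $n=j-2W_j$. By (2.1), (3.3) and (3.17), the points $x_j,w_j,y_j$ are within $o(\eta_j)$ of $u(\varepsilon_j)$.

Suppose that $\varepsilon_j>\varepsilon_*+\eta_j$ along infinitely many quiet cuts. We may assume that $\varepsilon_j\to\varepsilon'\in[\varepsilon_*,\infty]$. Put $u(\infty)=0$. By (3.4) and lower semicontinuity, $\operatorname{res}(u(\varepsilon'))\le r_*$. Lemma 3.1 and (R2) force $\varepsilon'=\varepsilon_*$. Now (3.12), (3.13) and (R2) give
$$\|F_j\|\ge\psi(w_j)-\sigma\ge\frac{2\sigma}\mu+\frac{c_*}2\eta_j.$$
This contradicts (3.4), since $\lambda_j=o(\eta_j)$.

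**Step 5.** *Statement (1) holds.*

Fix an integer $i_0$ with $i_0(\vartheta(q-1)-a)>2$. Consider the event that $J_k(\eta_j\log j)$ occurs for $i_0$ pairwise nonconsecutive indices $k\in[j,j+8i_0W_j]$. Each $J_k$ is $\mathcal F_{k+1}$-measurable. By Lemma 3.3, this event has probability at most
$$\big(CW_j(\eta_j\log j)^{q-1}\big)^{i_0}=O(j^{-2}).\tag{3.20}$$
So it occurs for only finitely many $j$.

Let $j_1$ be a large quiet cut. Let $j_1<j_2<\cdots$ be the consecutive cuts starting there, continued as long as $j_{i+1}-j_i\le2W_{j_{i+1}}$. We call this sequence a *chain*. Its first $2i_0$ members, as far as they exist, lie in $[j_1,j_1+8i_0W_{j_1}]$.

We claim that there are constants $B_i$ such that, for $i\le2i_0$,
$$|\varepsilon_k-\varepsilon_*|\le B_i\eta_{j_1}\qquad(j_1-2W_{j_1}\le k\le j_i).$$
For $i=1$, this follows from Steps 3 and 4 and the definition of a quiet cut. Suppose that it holds for $i$. Then (3.7) and (2.1) give $\|x_{j_i}-x_*\|\le C(B_i+1)\eta_{j_1}$. By Lemma 3.3, the cut at $j_i$ increases $\varepsilon_k$ by at most $C(B_i+1)\eta_{j_1}$. Until the next cut, $\varepsilon_k$ decreases and obeys the lower bound of Step 3. This proves the claim for $i+1$.

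In particular, $J_{j_i}(\eta_{j_1}\log j_1)$ occurs for each of these cuts. A chain with $2i_0$ members would contain $i_0$ pairwise nonconsecutive ones, which (3.20) excludes. So the chain has fewer than $2i_0$ members. The next cut $j'$ is preceded by $2W_{j'}$ steps without a cut. It is therefore quiet, and the argument repeats.

We have shown that $|\varepsilon_n-\varepsilon_*|\le C\eta_{j_1}$ for $j_1\le n\le j'$. The step size is constant between the end of the chain and $j'$, while $\varepsilon_{j'}\ge\varepsilon_*/2$. Hence $j'\le Cj_1$ by (1.2). Consequently, $\varepsilon_n=\varepsilon_*+O(\eta_n)$ along the whole sequence. A final application of (3.7) and (2.1) gives $x_n=x_*+O(\eta_n)$. The other assertions in (1) follow from Lemma 3.1 and Remark 3.1.

**Step 6.** *Statement (2) holds.*

Let $a\ge2/q$, and fix a rational $s\in(1/q,a)$. By Lemma 3.3,
$$\mathbb E\sum_nn^{-s}\mathbf 1_{J_n(n^{-s})}\le C+C\sum_nn^{-sq}<\infty.$$
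Suppose that $\|x_n-x_*\|\le n^{-s}$ for all large $n$. By Step 5, $\lambda_n$ is comparable to $\alpha_n$. So $J_n(n^{-s})$ occurs at every large cut $n$. Lemma 3.3 then gives $\sum\log(\lambda_n/\lambda_{n+1})<\infty$, which contradicts $\lambda_n\to0$.

Letting $s\downarrow1/q$ shows that the upper limit in (2) is at least $-1/q$. Statement (1) gives the reverse inequality. □

**Remark 3.2.** The limit does not depend on $x_0,x_1,\lambda_1,a,\rho,\gamma$ or the inertia. It depends on the law of the errors only through $\sigma$. Under (R2), the observable quantity $\varepsilon_n\|x_n\|$ converges to $(1+2/\mu)\sigma$, so the run reveals the noise radius. As $\sigma\downarrow0$ through regular values, Lemma 2.1 gives $x_*\to p$ and $\varepsilon_*\sim r_*/\|p\|$. The choice $\rho=0$, $\theta_n=0$ covers the Mann-type method of Gibali and Thong [7].

## 4. EXAMPLES

Both examples are exact consequences of Theorem 3.1. Assumptions 3.2 and 3.3 are in force.

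**Example 4.1.** Consider the test problem of [13, Example 4.2], namely,
$$\min_{x\in\mathbb R^3}\ \|x\|^2+\langle(3,5,-1),x\rangle+9+\|x\|_1.$$
Take $\mu=1/2$, as in [13]. Then $r_*=5\sigma$, and
$$p=(-1,-2,0),\qquad u(\varepsilon)=\frac{2p}{2+\varepsilon},\qquad r(\varepsilon)=\frac{2\sqrt5\,\varepsilon}{2+\varepsilon}.$$
Every $\sigma>0$ is regular. For $0<a<4/5$, the limit is almost surely
$$x_*=\max\Big\{0,\,1-\frac{\sqrt5}2\sigma\Big\}\,(-1,-2,0).$$
If $\sigma<2/\sqrt5$, its distance from the solution is exactly $5\sigma/2$, although the errors are unbiased. Strict complementarity fails in the third coordinate. We have $K=\mathbb R^2\times[0,\infty)$, so $d=0$ and $q=5$. For these $\sigma$ and for $2/5\le a<4/5$, the exponent of convergence is exactly $1/5$.

**Example 4.2.** Consider the compressed sensing model
$$\min_{x\in\mathbb R^N}\ \frac12\|\Phi x-b\|^2+\tau\|x\|_1,\qquad N\ge2,\quad0<\tau<\|\Phi^{\mathsf T}b\|_\infty,$$
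where $\Phi$ is an arbitrary matrix. Assumption 3.1 holds with $Ax=\Phi^{\mathsf T}(\Phi x-b)$ and $P=[-\tau,\tau]^N$.

We show that *every* $\sigma>0$ is regular. Write $u=u(\varepsilon)$ and $u'=u(\varepsilon')$, where $\varepsilon,\varepsilon'>0$. Monotonicity of $B$ gives $\|\Phi(u-u')\|^2\le-\langle\varepsilon u-\varepsilon'u',u-u'\rangle$. Equivalently,
$$\|\Phi(u-u')\|^2+\frac12\Big(\frac1\varepsilon+\frac1{\varepsilon'}\Big)\|\varepsilon u-\varepsilon'u'\|^2\le\frac12\Big(\frac1{\varepsilon'}-\frac1\varepsilon\Big)\big(r(\varepsilon)^2-r(\varepsilon')^2\big).$$
Suppose that $r(\varepsilon)-r(\varepsilon')=o(|\varepsilon-\varepsilon'|)$ along a sequence $\varepsilon\to\varepsilon'$. Then both $\Phi(u-u')$ and $\varepsilon u-\varepsilon'u'$ are $o(|\varepsilon-\varepsilon'|)$. Applying $\Phi$ to the identity
$$\varepsilon u-\varepsilon'u'=\varepsilon(u-u')+(\varepsilon-\varepsilon')u'$$
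gives $\Phi u'=0$. The inclusion defining $u'$ then yields $\tau\|u'\|_1+\varepsilon'\|u'\|^2=0$, which is impossible because $u'\ne0$. So every root of $r=r_*$ satisfies (R2). If there is no root, then (R1) holds.

Thus, for every $\sigma>0$, Algorithm 2 almost surely stops at or converges to the unique minimizer of
$$\frac12\|\Phi x-b\|^2+\tau\|x\|_1+\Big(1+\frac2\mu\Big)\sigma\|x\|_2.$$
This minimizer is nonzero exactly when
$$\Big(1+\frac2\mu\Big)^2\sigma^2<\sum_{i=1}^N\max\{0,|(\Phi^{\mathsf T}b)_i|-\tau\}^2.$$
In that case it is the elastic net solution [20] with quadratic penalty $\frac{\varepsilon_*}2\|x\|^2$. The integer $d$ in (3.11) is the number of indices $i$ with $|(\Phi^{\mathsf T}(b-\Phi x_*))_i|<\tau$.

## 5. THE CONCLUSION

Under Assumptions 3.1–3.3 and at regular noise levels, the self-adaptive viscosity algorithm still converges when its evaluations are noisy, but its limit does not solve (1.1). The noise adds a Euclidean norm penalty with weight $(1+2/\mu)\sigma$. When the limit is nonzero, it is the point chosen by a discrepancy principle. If also $a\ge2/q$, it is approached with the exact exponent $1/q$, where $q=N+2+d/2$. This is slow in high dimension, because the last adjustments of the step size require nearly extreme errors.

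Our theorem does not cover the weights $\alpha_n$ of order $1/n$ used in the experiments of [13]. It also does not cover general contractions, nonpolyhedral $B$, or errors whose support is not a ball. We leave these cases open.
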